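\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,tikz}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}[1]{\left\lfloor \frac{#1}{2} \right\rfloor}

\begin{document}

\title{\LARGE \bf Trading Agents for Phantom Walls in Connected Visibility Coverage of Polygonal Environments with Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article bounds the number of agents needed to cover a polygonal environment with $n$ vertices and $h\ge2$ holes by a connected line-of-sight network which must also close loops around the holes. Each independent loop left open counts as one \emph{phantom wall}. The deployment algorithm of Obermeyer, Ganguli, and Bullo needs at most $\half{n+2h-1}$ agents and allows $h$ phantom walls. We prove that (i) for $n\ge6h$ and no phantom walls, the worst-case number of agents is exactly $\half{n+2h-2}$, (ii) for $n\ge11h-6$ and at most $w$ phantom walls, it is $\half{n-2+\max\{2h-2w,\,h\}}$ or one more, and (iii) for $\rho\ge2$ and $n\ge6(\rho+2)h$, the number in (i) is also the exact worst-case cost of keeping agents with adjoining cells within $\rho$ hops of each other. The lower bounds hold for agents placed anywhere. The upper bounds come from centralized constructions which use only vertices.
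\end{abstract}

\section{Introduction}
\label{sec:intro}

A team of robots guarding a building or a city district must be able to hand a moving target from one observer to the next. If the robots communicate by line of sight, a connected network makes this possible, but perhaps only by a long detour. Two branches of the network may pass on either side of an obstacle and end next to each other with no link between them. In this article we ask how many agents it costs to remove some or all of these breaks.

Earlier work on connected coverage concerns either where agents should stand or how they get there. Results of the first kind descend from the \emph{Art Gallery Theorem} \cite{Chvatal,Fisk,ORourke}. For a polygon with $n$ vertices and no holes, the worst-case number of guards with a connected visibility graph is $\half{n-2}$ \cite{HP,Pinciu}. For $h$ holes, Ahlfeld and Hecker obtained the upper bound $\half{n+2h-2}$ (see \cite{Zyl1}), and \.Zyli\'nski showed that $\half{n-1}$ is the exact answer when $h=1$ \cite{Zyl1}. He also observed that the channel construction of \cite{BSS} applies to connected guards, which brings the general bound down to $\half{n+h-2}$ point guards \cite{Zyl2,AR}. These general bounds are proved by cutting every loop of the environment, so they do not address loops in the network. Roadmaps which retain loops are used in motion planning \cite{JS}, but we know of no tight bound on their size in terms of $n$ and $h$.

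Among results of the second kind, our starting point is the algorithm of Obermeyer, Ganguli, and Bullo \cite{OGB}. It deploys at most $\half{n+2h-1}$ agents into an unknown environment by growing a tree of star-convex cells. Where two branches conflict it places a \emph{phantom wall}, which the tree may not cross, and it ends with up to $h$ of them. Faster algorithms for polygons without holes appear in \cite{Ashok}, and orthogonal environments are treated in \cite{Meriaux}. Augustine and Ramachandran \cite{AR} attain $\half{n+h-2}$ agents in $\mathcal{O}(n)$ rounds, again by cutting every loop. Thus the number of agents in \cite{OGB} has been improved, while the number of phantom walls has not.

Our contribution is to determine, to within one agent, how far the two numbers can be improved together when $h\ge2$ and $n\ge11h-6$. With at most $w$ phantom walls, the worst-case number of agents is
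\[
\half{n-2+\max\{2h-2w,\;h\}}\quad\text{or one more.}
\]
Up to that error, each of the first $h/2$ phantom walls saves one agent and the others save nothing. For $w=0$ and $n\ge6h$ the answer is exactly $\half{n+2h-2}$. So the team of \cite{OGB} is large enough to do without any phantom wall, and for that task it has at most one agent to spare. The smaller team of \cite{AR}, given one more agent, needs only $\lceil h/2\rceil$ phantom walls. For $w=h$ we do not improve the known upper bound.

Sec.~\ref{sec:notation} fixes notation, and Sec.~\ref{sec:problem} states the problem and the results. The worst-case environments are built in Sec.~\ref{sec:lower}. Placements without and with phantom walls are constructed in Sec.~\ref{sec:zero} and Sec.~\ref{sec:walls}. Open questions are collected in Sec.~\ref{sec:conclusion}.

\section{Notation and Preliminaries}
\label{sec:notation}

An \emph{environment} $\EE\subset\real^2$ is a closed region bounded by $h+1$ disjoint simple polygons with $n$ vertices in all. Its \emph{obstacles} are the components of $\real^2\setminus\EE$, namely the $h$ holes and the exterior. We write $[a,b]$ for a closed segment and $[a,b[$ for the same segment without $b$. Two points of a closed set \emph{see} each other in that set if it contains the segment between them.

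A \emph{network} is a finite tuple $P$ of points of $\EE$, called \emph{agents}, such that every point of $\EE$ is seen by an agent and the visibility graph of $P$ is connected. A \emph{link} is the segment between two agents which see each other. The union of all agents and links is $L(P)$.

A triangulation of $\EE$ by diagonals has $t=n+2h-2$ triangles \cite[Lemma~5.2]{ORourke}, and hence $n+3h-3$ diagonals. Its \emph{dual graph} $D$ has the triangles as nodes and the diagonals as edges. A triangle is an \emph{ear}, a \emph{passage}, or a \emph{fork} if its degree in $D$ is $1$, $2$, or $3$, respectively.

We identify a set $U$ of triangles with the subgraph of $D$ which it induces. A diagonal is \emph{inner} to $U$ if both of its triangles are in $U$, and is a \emph{door} of $U$ if exactly one is. For connected $U$, the \emph{rank} $r(U)$ is the number of inner diagonals minus $|U|$ plus one. In particular $r(D)=h$. The \emph{blocks} of $U$ are the components left when its bridges are deleted. An \emph{end block} is a block incident to at most one bridge.

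\section{Problem Description and Main Results}
\label{sec:problem}

In \cite{OGB} a phantom wall is a marker in a data structure. To compare arbitrary algorithms we need a definition which depends only on the final positions.

\begin{definition}[Number of Phantom Walls]
The number of phantom walls of a network $P$ is
\[
\omega(P)=h+1-\bigl(\text{number of components of }\real^2\setminus L(P)\text{ which contain an obstacle}\bigr).
\]
We let $N(n,h,w)$ be the least $N$ such that every environment with $n$ vertices and $h$ holes has a network $P$ with at most $N$ agents and $\omega(P)\le w$.
\end{definition}

Two obstacles in the same component can be joined by a curve which touches no link, so the network communicates as though a wall stood there. The number $\omega(P)$ counts independent curves of this kind. It lies between $0$ and $h$, and it is $0$ exactly when the links separate every obstacle from every other.

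\begin{theorem}[Agents versus Phantom Walls]
\label{thm:main}
Let $h\ge2$, $0\le w\le h$, and $M=n+\max\{2h-2w,\,h\}$. Then
\begin{enumerate}
\item $N(n,h,0)=\half{n+2h-2}$ if $n\ge6h$,
\item $N(n,h,w)\ge\half{M-2}$ if $n\ge11h-6$, and also if $n\ge6h$ and $w\le h/2$, and
\item $N(n,h,w)\le\half{M-1}$.
\end{enumerate}
The upper bounds in (i) and (iii) hold for every $n$, with all agents at vertices.
\end{theorem}

The bounds in (ii) and (iii) coincide whenever $M$ is even.

The hand-off requirement of Sec.~\ref{sec:intro} can also be stated directly. Call a network \emph{$\rho$-local} if each agent can be given a \emph{cell}, a finite union of closed triangles which it sees entirely, with two properties. The cells must cover $\EE$, and two agents whose cells share an interior point of $\EE$ must be joined by at most $\rho$ links.

\begin{theorem}[Cost of Locality]
\label{thm:local}
Let $h\ge2$ and $\rho\ge2$. Every environment with $n$ vertices and $h$ holes has a $2$-local network with at most $\half{n+2h-2}$ agents. If $n\ge6(\rho+2)h$, then some such environment has no $\rho$-local network with fewer.
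\end{theorem}

\begin{remark}[Consequences for Deployment]
The lower bounds concern final positions, so they hold for every deployment algorithm, even one which is given a map. The upper bounds can be attained in an unknown environment if memory is unrestricted. The team stays colocated while it visits all vertices and draws a map. It then computes the placement and spreads out along a spanning tree of the placement's visibility graph, leaving one agent at each node. We do not claim the memory bounds of \cite{OGB} or \cite{AR} for this procedure.
\end{remark}

\section{Worst-Case Environments}
\label{sec:lower}

Our environments consist of very thin corridors. As in the usual examples without holes, a bend in a corridor uses two vertices and occupies one agent. We add a junction which uses three vertices and occupies two agents, and a dead end with a hole which uses eight vertices and occupies four agents (Fig.~\ref{fig:sites}).

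\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.7]
\draw[fill=gray!30] (0,0)--(2,0)--(1,1.7)--cycle;
\draw[thick] (2,0)--(4.2,0) (1,1.7)--(0,3.4) (0,0)--(-0.8,-1.36);
\end{tikzpicture}
\hspace{3em}
\begin{tikzpicture}[scale=0.45]
\draw[fill=gray!30] (0,0)--(4,2)--(4,8)--(12,0)--cycle;
\draw[fill=white] (5,1)--(4,5)--(8,4)--(8,0)--cycle;
\draw[thick] (0,0)--(-2.4,-1.2);
\node[above left] at (0,0) {$a$}; \node[above left] at (4,2) {$b$};
\node[above] at (4,8) {$c$}; \node[right] at (12,0) {$d$};
\node at (5.8,1.4) {$s_0$}; \node[left] at (4,5) {$s_1$};
\node[above right] at (8,4) {$s_2$}; \node[below] at (8,0) {$s_3$};
\node at (5.1,5.7) {$T_1$}; \node at (9.2,1.2) {$T_2$};
\end{tikzpicture}
\caption{\label{fig:sites} A junction site (left) and the terminal site $K_0$ (right), with corridors drawn at width zero. Free space is grey.}
\end{figure}

\subsection{Thin Environments}

A \emph{plan} is a connected plane graph $\Gamma$ with straight edges and three kinds of vertices. A \emph{terminal} has degree one. A \emph{bend} has degree two, and its edges are not collinear. A \emph{junction} has degree three, and all three angles at it are less than $\pi$.

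Translate the line of each edge by a small generic amount. Each vertex is now given a \emph{site}. The site of a bend is the point where its two lines meet. The site of a junction is the small closed triangle bounded by its three lines. The site of a terminal is a small similar copy of the set $K_0$ of Sec.~\ref{subsec:terminal}. The \emph{corridor} of an edge is the open segment of its line between its two sites. Let $K$ be the union of all sites and corridors.

The three edge directions at a junction have a positive combination equal to zero. Hence the three corridors prolong the sides of the triangle beyond three different vertices, as in Fig.~\ref{fig:sites}. Let $\ell_e$ be the maximal segment in $K$ containing the corridor of $e$. It meets the site of an incident junction in one side. Every segment in $K$ which meets the corridor lies in $\ell_e$.

Each component of $\real^2\setminus K$, called a \emph{face}, is bounded by a closed polygonal walk. Together these walks turn twice at each bend, three times at each junction, and eight times at each terminal. Move every straight part of every walk a distance $\eps$ into its face. For small $\eps$ the resulting polygons bound an environment $\EE_\eps\supset K$ which lies within distance $\mathcal{O}(\eps)$ of $K$. It has one hole for each bounded face and one vertex for each turn. To change the parity of $n$ we may add one more vertex, by pushing the midpoint of an edge very slightly into its obstacle.

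Suppose that for arbitrarily small $\eps$ there is a network $P_\eps$ of $N$ agents in $\EE_\eps$. Pass to a sequence $\eps\to0$ along which the visibility graph is constant and the positions converge. Let $P$ be the limit tuple, and let $L$ be the union of $P$ and the limits of the links. A corridor is \emph{spanned} if it is contained in $L$. An \emph{end} is a pair consisting of an edge $e$ and one of its vertices. The end is \emph{occupied} if some agent of $P$ lies both on $\ell_e$ and in the site of that vertex.

\begin{lemma}[Properties of a Limit Network]
\label{lm:limit}
In this situation,
\begin{enumerate}
\item the limit links lie in $K$ and form a connected graph on $P$, and every point of $K$ is seen in $K$ by an agent of $P$,
\item if a corridor is not spanned, then for all small $\eps$ in the sequence the obstacles on its two sides lie in the same component of $\real^2\setminus L(P_\eps)$,
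\item both ends of a spanned corridor are occupied, and a corridor with no occupied end contains an agent, and
\item a junction site contains at least one agent, and at least two if its three ends are occupied.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A limit of segments in $\EE_\eps$ lies in $K$. A point of $K$ is seen by the same agent for infinitely many $\eps$, and hence by its limit. This gives (i).

For (ii), take a small closed disk, centered in the corridor, which misses $L$. For small $\eps$ it misses $L(P_\eps)$ and meets both obstacles.

For (iii), there are finitely many links, so one of them covers the points of a spanned corridor close to a given site. That link lies in $\ell_e$ and has an endpoint in the site. The second assertion holds because the corridor is seen only from $\ell_e$.

For (iv), an interior point of the triangle is seen only from the triangle, and no point lies on all three sides.
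\end{IEEEproof}

\subsection{Few Phantom Walls}

We first need plans with many loops and no terminals. Join the points $(-1,0)$ and $(1,0)$ by an edge, by a path through $(0,2)$, and by a path through $(-3,-1)$ and $(3,-1)$. This plan has two bounded faces, two junctions, and three bends.

To add a face, cut off a junction at a small distance along its three edges and join the three cut points by a triangle. The old junction lies inside this triangle, so the three new vertices are junctions. To add a bend, subdivide an edge and move the new vertex slightly. For every $h\ge2$ and $\beta\ge3$ we obtain in this way a plan with $h$ bounded faces, $2h-2$ junctions, and $\beta$ bends. The environment $\EE_\eps$ has $6h-6+2\beta$ vertices or one more, so every $n\ge6h$ occurs.

\begin{theorem}[Each Phantom Wall Saves at Most One Agent]
\label{thm:junctions}
For each of these plans and all sufficiently small $\eps$, every network in $\EE_\eps$ with $N$ agents and $\omega$ phantom walls satisfies
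\[
N+\omega\;\ge\;4h-4+\beta\;=\;\half{n+2h-2}.
\]
\end{theorem}
\begin{IEEEproof}
Otherwise one violating pair $(N,\omega)$ occurs for arbitrarily small $\eps$, and we pass to a limit network. Let $k$ be the number of corridors which are not spanned, and $u$ the number of bends whose site holds no agent. Let $y$ be the number of junction sites with exactly one agent, and $z$ the number of agents in corridors.

Delete from $\Gamma$ the $k$ edges whose corridors are not spanned. By Lemma~\ref{lm:limit}(iii), the $u$ empty bends become isolated. All other sites contain agents, and $L$ is connected, so the other vertices form one component. By Euler's formula the remaining graph has $h+1-k+u$ faces. By Lemma~\ref{lm:limit}(ii), obstacles within one such face are not separated by $L(P_\eps)$. Therefore $\omega\ge k-u$.

Next count the ends which are not occupied. There are at least $2u+y$ of them by Lemma~\ref{lm:limit}(iv), and at most $k+z$ by Lemma~\ref{lm:limit}(iii). Hence $u+y-z\le k-u\le\omega$, and
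\[
N\;\ge\;2(2h-2)-y+(\beta-u)+z\;\ge\;4h-4+\beta-\omega ,
\]
which is a contradiction.
\end{IEEEproof}

For Theorem~\ref{thm:local}, put at least $\rho+1$ bends on each of the $3h-3$ paths between junctions. This is possible whenever $n\ge6(\rho+2)h$. Every cycle of the plan uses at least two of these paths, so it has more than $\rho+2$ bends.

\begin{lemma}[Local Networks Have No Phantom Walls]
\label{lm:local}
For such a plan and all sufficiently small $\eps$, every $\rho$-local network $P$ in $\EE_\eps$ has $\omega(P)=0$.
\end{lemma}
\begin{IEEEproof}
Fix a reference point in each face of $K$. We claim that, for small $\eps$, a closed polygonal path in $\EE_\eps$ with at most $\rho+2$ segments has winding number zero about every reference point.

If not, a limit of such paths is a closed path in $K$ with at most $\rho+2$ segments and a nonzero winding number about some face. Consider the edges of $\Gamma$ which separate faces with different winding numbers. They form a nonempty subgraph with no vertex of degree one, so they contain a cycle. The path covers the corridors of this cycle. No segment in $K$ passes through a bend, so the path has a vertex at each bend of the cycle. There are more than $\rho+2$ of these, which proves the claim.

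Now take a closed polygonal curve in the interior of $\EE_\eps$ which winds once about a given hole and about no other obstacle. Cut it at points $z_i$ into finitely many arcs, so that the arc from $z_{i-1}$ to $z_i$ lies in the cell of an agent $p_i$. Since $p_i$ sees this arc, replacing the arc by the path $z_{i-1}p_iz_i$ changes no winding number. By the claim, neither does replacing the path $p_iz_ip_{i+1}$ by at most $\rho$ links. The resulting curve lies in $L(P)$ and separates the given hole from all other obstacles.
\end{IEEEproof}

\subsection{Many Phantom Walls}
\label{subsec:terminal}

We now describe the terminal site. Let
\begin{align*}
a&=(0,0), & b&=(4,2), & c&=(4,8), & d&=(12,0),\\
s_0&=(5,1), & s_1&=(4,5), & s_2&=(8,4), & s_3&=(8,0).
\end{align*}
The set $K_0$ is the closed quadrilateral $abcd$ minus the interior of the convex quadrilateral $s_0s_1s_2s_3$. The points $s_1$, $s_2$, $s_3$ lie on the edges $[b,c]$, $[c,d]$, $[d,a]$, respectively. Thus $K_0$ is the union of the pentagon $abs_1s_0s_3$ and the triangles $T_1=s_1cs_2$ and $T_2=s_2ds_3$. Put $T=T_1\cup T_2$.

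The site is attached so that its corridor prolongs $[b,a]$ beyond $a$. The segment $\ell_e$ then meets $K_0$ in $[a,b^*]$, where $b^*=(14/3,7/3)$ lies on $[s_0,s_1]$. No other point of $K_0$ is seen from the rest of $K$.

\begin{lemma}[Four Agents per Terminal]
\label{lm:terminal}
If the plan has at least two terminals, then a limit network has at least four agents in each terminal site.
\end{lemma}
\begin{IEEEproof}
Let $m_1$ and $m_3$ be the midpoints of $[s_0,s_1]$ and $[s_0,s_3]$. We use four facts about visibility in $K$.
\begin{enumerate}
\item[(a)] A point of $[a,b[$ sees neither $s_1$ nor $m_1$, because the segment would enter the exterior above $[a,b]$.
\item[(b)] A point of $[b,b^*]$ sees neither $s_3$ nor $m_3$. Indeed, it satisfies $x<8$ and $x+3y>8$, where $x+3y=8$ is the line through $s_0$ and $s_3$, so the segment would enter the hole.
\item[(c)] No point of $[s_1,c]$ sees $s_3$, and no point of $[s_3,d]$ sees $s_1$, again because of the hole.
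\item[(d)] A segment can pass through $s_1$, $s_2$, or $s_3$ only along the edge of $abcd$ containing that point. Consequently, interior points of $T_i$ are seen only from $T_i$, the point $s_2$ sees only points of $T$, and for $i=1,3$ the only point of $T$ which sees $m_i$ is $s_i$.
\end{enumerate}

By (d), each of $T_1$ and $T_2$ contains an agent. The same is true in another terminal site, so connectivity forces an agent $p\in[a,b^*]$. Connectivity also gives a link from an agent $q\in T$ to an agent outside $T$. By (d) we have $q\ne s_2$, so $q$ lies in only one of the two triangles, and $T$ contains a second agent $q'$.

Suppose that $p$, $q$, $q'$ are the only agents in the site. Then the link is $[p,q]$, and it contains $s_1$ or $s_3$.

If it contains $s_1$, then $p\in[b,b^*]$ by (a) and $q\in[s_1,c]$ by (d). Neither agent sees $m_3$, so $q'=s_3$. By (b) and (c), $q'$ has no link at all.

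If it contains $s_3$, then $p\in[a,b[$ by (b) and $q\in[s_3,d]$ by (d). Neither agent sees $m_1$, so $q'=s_1$. By (a) and (c), $q'$ again has no link. Both cases contradict connectivity.
\end{IEEEproof}

\begin{theorem}[A Bound for Any Number of Phantom Walls]
\label{thm:terminals}
For $h\ge2$ and $n\ge11h-6$, there is an environment with $n$ vertices and $h$ holes in which every network has at least $\half{n+h-2}$ agents.
\end{theorem}
\begin{IEEEproof}
Take a plan which is a tree with $h$ terminals and $h-2$ junctions, e.g., a zigzag path with pendant edges in the hexagonal lattice. Add $\beta\ge0$ bends. Then $\EE_\eps$ has $h$ holes, and it has $11h-6+2\beta$ vertices or one more.

If the assertion failed for arbitrarily small $\eps$, there would be a limit network with fewer than $\half{n+h-2}$ agents. Every terminal site contains agents and the plan is a tree, so every corridor is spanned. By Lemmas~\ref{lm:limit} and~\ref{lm:terminal}, the number of agents is at least
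\[
4h+2(h-2)+\beta=\half{n+h-2},
\]
which is a contradiction.
\end{IEEEproof}

The corresponding bound for one hole is due to \.Zyli\'nski \cite{Zyl1}. Theorems~\ref{thm:junctions} and~\ref{thm:terminals} give all the lower bounds in Theorem~\ref{thm:main}. Theorem~\ref{thm:junctions} and Lemma~\ref{lm:local} give the lower bound in Theorem~\ref{thm:local}.

\section{Placement without Phantom Walls}
\label{sec:zero}

Fix an environment with $h\ge2$ and any triangulation of it. For polygons without holes, connected guards can be found by a coloring argument \cite{Pinciu} in the manner of Fisk \cite{Fisk}, or as a vertex cover of the diagonals \cite{Zyl2}. We use both ideas. We build two vertex sets, each meeting all or most of the diagonals, and keep the smaller one.

\begin{lemma}[From Vertex Sets to Networks]
\label{lm:network}
Let $W$ be a set of diagonals such that $D-W$ is connected. Let $S$ be a set of vertices containing an endpoint of every diagonal outside $W$. Then $S$ is a network and $\omega(S)\le|W|$. If $W=\emptyset$, then $S$ is $2$-local.
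\end{lemma}
\begin{IEEEproof}
Every triangle has a diagonal outside $W$, and hence a vertex in $S$. Agents on the same triangle see each other, and triangles adjacent in $D-W$ share an agent. So $S$ is a network.

Call two obstacles equivalent if a sequence of diagonals in $W$ leads from one to the other, possibly by way of other obstacles. There are at least $h+1-|W|$ classes. If two vertices of a triangle are both outside $S$, then they are joined by an edge of $\EE$ or a diagonal in $W$, so they lie on equivalent obstacles. Give each triangle the class of its vertices outside $S$, or a new class if it has none.

Let $L_0\subset L(S)$ consist of $S$ and all sides of triangles with both endpoints in $S$. The triangles and the closures of the obstacles form a finite closed cover of the plane. Two of these sets which meet outside $L_0$ share a vertex outside $S$, so they have the same class. The class is therefore constant on each component of $\real^2\setminus L_0$, and $\omega(S)\le|W|$.

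Finally, let $W=\emptyset$, and form cells by assigning each triangle to an agent at one of its vertices. Two triangles sharing an interior point of $\EE$ share a diagonal. An agent on that diagonal sees the agents of both triangles.
\end{IEEEproof}

To count vertices we divide the triangles into connected sets called \emph{pieces}. The triangles around a vertex of $\EE$ form a fan. A \emph{wedge} of a piece is a vertex together with a maximal run of consecutive triangles of that piece in the fan of the vertex.

Each door of a piece receives a \emph{label}, which demands one of the colors $1,2$ at each of its two endpoints. The label is \emph{proper} if the two colors differ. A \emph{coloring} of a piece gives each wedge a subset of $\{1,2\}$ containing the colors demanded there by the doors which bound the wedge. Its \emph{cost} is the sum of the sizes of these subsets, and its \emph{gain} is
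\[
(\text{number of triangles})+(\text{number of doors})-(\text{cost}).
\]

\begin{lemma}[Gluing]
\label{lm:glue}
Suppose all doors are labeled and all pieces are colored, with total gain $g$. Let $S_j$ be the set of vertices which have a wedge containing color $j$. Then $|S_1|+|S_2|\le t-g$.
\end{lemma}
\begin{IEEEproof}
Consecutive wedges around a vertex share the color demanded by the door between them. So the number of colors at the vertex is at most the sum of the sizes of its wedges' subsets, minus the number of doors ending there. Sum over all vertices, and note that each door has two endpoints and belongs to two pieces.
\end{IEEEproof}

Unless we say otherwise, a piece is a single triangle, colored with just the demanded colors. A corner of such a triangle \emph{agrees} if two diagonals meet there and demand the same color. The gain of the triangle is then
\[
1-(\text{degree in }D)+(\text{number of agreeing corners}).
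\]
In particular, an ear has gain $0$ and a passage has gain at least $-1$.

\begin{lemma}[Completing a Triangle]
\label{lm:complete}
A triangle with proper labels and an agreeing corner has gain $0$. Suppose all diagonals of a triangle but one are labeled, and that these labels are proper if the triangle is a fork. Then the last diagonal can be labeled properly so that the gain is $0$.
\end{lemma}
\begin{IEEEproof}
The first assertion is clear for a passage. On a walk around a fork, the demanded color changes an even number of times. Three changes occur along the sides, so the number of agreeing corners is $0$ or $2$, and hence $2$. The second assertion is clear for an ear. Otherwise, choose the proper label so as to create an agreeing corner.
\end{IEEEproof}

\begin{theorem}[Covering All Diagonals]
\label{thm:zero}
Some set of at most $\half{n+2h-2}$ vertices contains an endpoint of every diagonal.
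\end{theorem}
\begin{IEEEproof}
Let $C$ be a cycle of $D$, and draw a simple closed curve through the midpoints of its diagonals. Label each of these diagonals with color $1$ at its endpoint inside the curve and color $2$ at its endpoint outside. Every triangle of $C$ now has an agreeing corner.

Take a spanning forest of $D$ in which each tree contains exactly one triangle of $C$. Give arbitrary proper labels to the diagonals which belong neither to $C$ nor to the forest. Then label the forest by Lemma~\ref{lm:complete}, working from the leaves towards $C$.

All labels are proper and all gains are $0$. So both $S_1$ and $S_2$ meet every diagonal, and $|S_1|+|S_2|\le t$.
\end{IEEEproof}

Together with Lemma~\ref{lm:network}, this completes the proofs of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:local}.

\section{Placement with Phantom Walls}
\label{sec:walls}

We now let each of the two sets miss some diagonals. A \emph{$j$-wall} is either a door of a piece whose label does not use color $j$, or an inner diagonal of a piece with $j$ in neither of its end wedges. Every diagonal other than a $j$-wall has an endpoint in $S_j$. In our construction no diagonal is a wall for both colors.

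The aim is to gain $1$ for each loop of $D$ at the price of one wall. The smaller set then has about $(t-h)/2$ vertices. If the walls are divided evenly between the colors, each set misses only about $h/2$ diagonals.

To \emph{process} a set of triangles means to divide it into pieces, label their unlabeled doors, and color them. We process the triangles a few at a time, and $U$ denotes a connected set whose inner diagonals are still unlabeled. A wall is \emph{free} if, when we create it, we may choose whether it is a $1$-wall or a $2$-wall.

\subsection{Breaking a Loop}

A fork with one labeled side gains $1$ if we color its third vertex and label the other sides accordingly. If the first label is proper, one of the new labels is not, and it may spoil the gain of the next fork. The routine in Table~\ref{tab:push} moves this wall forward until it does no harm.

\begin{table}[h]
\caption{\label{tab:push} Loop Breaking Subroutine}
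\begin{quote}
{\small
PUSH$(U,X,j)$, where the fork $X$ has a properly labeled door of $U$
\begin{algorithmic}[1]
\STATE label the other two sides of $X$ so that all corners agree and the vertex opposite the door has color $j$;
\STATE $R\leftarrow\{X\}$; \ $e\leftarrow$ the side of $X$ labeled $(j,j)$; \ $Y\leftarrow$ the triangle beyond $e$;
\WHILE{$Y$ is a fork with a door of $U$}
  \STATE add $Y$ to $R$; \ $v\leftarrow$ the common endpoint of $e$ and that door;
  \IF{the door demands $j$ at $v$}
    \STATE label the third side of $Y$ so that all corners agree; \COMMENT{this label is proper}
    \STATE {\bf return} $R$;
  \ENDIF
  \STATE change the color which $e$ demands at $v$; \COMMENT{$e$ becomes proper}
  \STATE label the third side of $Y$ so that all corners agree; \COMMENT{this label is $(j,j)$}
  \STATE $e\leftarrow$ that third side; \ $Y\leftarrow$ the triangle beyond $e$;
\ENDWHILE
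\STATE {\bf return} $R$ and $Y$;
\end{algorithmic}
}
\end{quote}
\end{table}

\begin{lemma}[Properties of PUSH]
\label{lm:push}
Let $B$ be a block of $U$ which contains a passage, and also a fork $X$ with a door of $U$. Suppose the doors of $U$ at triangles of $B$ are properly labeled. Then PUSH returns a path $R$ of forks in $B$ such that
\begin{enumerate}
\item $U-R$ is connected and has rank $r(U)-1$,
\item the total gain of $R$ is at least $1$,
\item exactly one wall is created and it is free; it lies between $R$ and $Y$ if $Y$ is returned, and between two triangles of $R$ otherwise, and
\item every triangle of $R$ is joined to $U-R$ by a path avoiding the wall.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Each triangle of $R$ has exactly two neighbors in $U$, so $R$ follows a cycle of $B$ through $X$. It cannot close up, since it would then be all of $U$, and $B$ contains a passage. This gives termination and (i).

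Line 1 gives $X$ gain $1$. Line 8 lowers the gain of the previous fork from $1$ to $0$, while line 6 or line 9 gives the new fork gain $1$. This gives (ii).

At the end, the only new label which is not proper is that of $e$. It is $(j,j)$, where $j$ was arbitrary, which gives (iii). Both ends of the path $R$ are adjacent to $U-R$, which gives (iv).
\end{IEEEproof}

\begin{lemma}[Processing towards a Root]
\label{lm:rooted}
Let $U\ne D$ be connected, and let the \emph{root} $Z\in U$ be a passage or have at most one neighbor in $U$. Suppose every nonempty subset of $U-Z$ has at least two doors. Suppose also that the doors of $U$ which are not sides of $Z$ are properly labeled. Then $U-Z$ can be processed with total gain at least $r(U)$, so that the new walls are free and inner to $U$, and deleting them leaves $U$ connected.
\end{lemma}
\begin{IEEEproof}
We use induction on $|U|$. There is nothing to prove if $U=\{Z\}$.

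\emph{Case 1: some triangle $X\ne Z$ has exactly one neighbor in $U$.} Apply Lemma~\ref{lm:complete} to $X$ and induction to $U-X$.

If Case 1 does not apply, choose an end block $B$ of $U$, with $Z\notin B$ if $U$ has a bridge. Then $B$ contains a cycle. Moreover, some triangle $X\ne Z$ of $B$ has a door of $U$. If $U$ has a bridge, this holds because $B$ has at least two doors. Otherwise it holds because $U\ne D$ and $Z$ is a passage with both neighbors in $U$. Since $X$ lies on a cycle of $U$, it is a fork.

\emph{Case 2: $B$ consists of forks.} Then $Z\notin B$, so $B$ is incident to one bridge of $U$. Make $B$ a single piece, and let it have $i$ doors. Each wedge is bounded by two doors, so there are $i$ wedges. Counting sides gives $|B|=i+2r(B)-2$.

Choose a wedge at one endpoint of the bridge, and give it only the color demanded by its other door. Give all other wedges both colors, and label the bridge properly to match. No wall arises. The cost is $2i-1$, so the gain is $2r(B)-1\ge r(B)$. Apply induction to $U-B$, which has rank $r(U)-r(B)$.

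\emph{Case 3: $B$ contains a passage.} Run PUSH from $X$. If it returns no $Y$, or $Y=Z$, apply induction to $U-R$. If $Y$ is a passage other than $Z$, apply Lemma~\ref{lm:complete} to $Y$ and induction to $U-R-Y$. In each event the rank falls by $1$ and we have gained at least $1$.

Otherwise $Y$ is a fork with three neighbors in $U$. Only one of its sides is labeled, since otherwise $B$ would be the cycle of forks $R\cup\{Y\}$. That side has label $(j,j)$. Give the opposite vertex the other color, and label the remaining sides so that all corners agree. Both new labels are proper, and $R\cup\{Y\}$ has gain at least $2$. There are two subcases.

\emph{Case 3a: $U-R-Y$ is connected.} Its rank is $r(U)-2$, and we apply induction to it.

\emph{Case 3b: $U-R-Y$ has two components.} Their ranks add up to $r(U)-1$. Let $U'$ be the component adjacent to $X$, and let $U''$ be the other. Then $U''$ is joined to the rest of $U$ by a single side of $Y$, which must be the bridge at $B$. Hence $B=U'\cup R\cup\{Y\}$. It follows that $Z\in U''$ and that $U'$ contains a passage $Z'$. Apply induction to $U'$ with root $Z'$ and to $U''$ with root $Z$. The passage $Z'$ has gain at least $-1$, so the total gain is at least $2+(r(U)-1)-1=r(U)$.

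In every case, each triangle removed from $U$ is joined to the remaining ones by a path avoiding the new wall. In Case 3b, $Y$ also joins $U'$ to $U''$ through properly labeled doors. So deleting all new walls leaves $U$ connected.
\end{IEEEproof}

\subsection{The Last Loop}

A root passage may lose $1$. We cannot afford this loss in every end block of $D$, so there we finish with a whole cycle in place of a root.

\begin{lemma}[Coloring a Ring]
\label{lm:ring}
Let $U$ induce a cycle in $D$, and let $D-U$ be nonempty and connected. Suppose all doors of $U$ are labeled, and at most one label is not proper. Then $U$ has a coloring as a single piece with gain at least $1$ and at most one inner wall.
\end{lemma}
\begin{IEEEproof}
Draw a simple closed curve through the midpoints of the inner diagonals. Each triangle of $U$ has one side which the curve does not cross, called its \emph{base}. On each side of the curve, bases and wedges alternate in cyclic order, so there are $|U|$ wedges. Since $D-U$ is connected, all $k$ doors lie on one side of the curve, the \emph{door side}.

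Let $\chi_j$ be the following coloring. Give color $j$ to the wedges on the door side and the other color to the remaining wedges, then add the colors demanded by the doors. This coloring has no inner wall. Each proper door adds at most $1$ to the cost. We need cost at most $|U|+k-1$, and we use the first of the following cases which applies.
\begin{enumerate}
\item[(a)] \emph{Some door is labeled $(j,j)$.} Use $\chi_j$, to which this door adds nothing.
\item[(b)] \emph{Two doors demand the same color at a common wedge.} Use $\chi_j$ with $j$ the other color. One addition serves both doors.
\end{enumerate}
From now on, every wedge between two doors has both colors. It suffices to erase from $\chi_1$ or $\chi_2$ one color which is not demanded.
\begin{enumerate}
\item[(c)] \emph{Every base on the door side is a door.} Erase the color of any wedge on the other side. No wall arises.
\end{enumerate}
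Otherwise let $x_0,\dots,x_s$ be the wedges along a maximal run of consecutive doors. Only one color is demanded at $x_0$, and only one at $x_s$.
\begin{enumerate}
\item[(d)] \emph{One of $x_0,x_s$ meets only one inner diagonal.} Let $j$ be the color not demanded at that wedge. Use $\chi_j$ and erase $j$ there. That diagonal becomes a $j$-wall.
\item[(e)] \emph{Both $x_0$ and $x_s$ meet at least two inner diagonals.} Let $y$ be the wedge opposite the base $x_0x_1$. The bases opposite $y$ are consecutive. They cannot include both bases at $x_0$ or both bases at $x_s$, since that wedge would then meet only one inner diagonal. So every inner diagonal at $y$ leads to one of $x_0,\dots,x_s$. Choose $j$ so that $x_s$ has both colors in $\chi_j$, and erase the color of $y$. All of $x_1,\dots,x_s$ have both colors, so only the diagonal from $y$ to $x_0$ can become a wall, and only for one color.
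\end{enumerate}
This covers all possibilities.
\end{IEEEproof}

\begin{lemma}[Processing without a Root]
\label{lm:unrooted}
Let $U$ be a connected subset of a block of $D$, with $r(U)\ge1$. Suppose $D-U$ is nonempty and connected, and all doors of $U$ are properly labeled. Then $U$ can be processed with total gain at least $r(U)$. The new walls are inner to $U$, deleting them leaves $U$ connected, and all except possibly the last are free.
\end{lemma}
\begin{IEEEproof}
We use induction on $|U|$. If $U$ is a cycle, apply Lemma~\ref{lm:ring}. Otherwise follow the cases in the proof of Lemma~\ref{lm:rooted}, with no root. Every nonempty proper subset of a block has at least two doors. So the triangles removed in each case include one with a door of $U$, and the complement of the unprocessed set stays connected. We must check that the unprocessed set keeps a cycle.

In Case 1 the rank does not change. In the other cases $r(U)\ge2$, and every end block of $U$ contains a cycle.

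In Case 2 with $B\ne U$, the set $U-B$ contains another end block. If $B=U$, give both colors to every wedge. The gain is then $2r(U)-2\ge r(U)$, and we are done.

In Case 3, a cycle remains whenever the rank falls by only $1$. In Case 3b, first process $U'$ by Lemma~\ref{lm:rooted} with root $Z'$. Then apply induction to $U''=U-B$, which contains another end block. In Case 3a, a cycle remains unless $r(U)=2$.

In this last situation we leave $Y$ unprocessed. The set $U-R$ has rank $1$, and $Y$ lies on its cycle because $U-R-Y$ is connected. Remove leaves by Lemma~\ref{lm:complete} until only this cycle is left. Exactly one of its doors is not properly labeled, so Lemma~\ref{lm:ring} applies. The total gain is at least $1+1=r(U)$.
\end{IEEEproof}

\subsection{Number of Agents}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iii)]
We process all of $D$. Let $W_j$ be the set of $j$-walls, and call $\bigl||W_1|-|W_2|\bigr|$ the \emph{imbalance}.

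Suppose first that $D$ has a bridge. Its blocks form a tree, which we root at an end block $B_0$. We proceed in three stages.

In the first stage, take each end block $B\ne B_0$ and label its bridge properly. If $B$ is an ear, its gain is $0=r(B)$. Otherwise process it by Lemma~\ref{lm:unrooted}, alternating the colors of its free walls, so that its own imbalance is at most $2$. We may exchange the two colors throughout $B$ and its bridge, independently of the other end blocks. In this way we keep the overall imbalance at most $2$. From now on, each free wall is given to a color with the fewest walls, which preserves this bound.

In the second stage, take the blocks $B$ which are not end blocks, children before parents. Let $Z$ be the triangle across the bridge from $B$ to its parent, and apply Lemma~\ref{lm:rooted} to $B\cup\{Z\}$. Since this set remains connected when its walls are deleted, the bridge to the parent receives a proper label.

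In the third stage, process $B_0$ by Lemma~\ref{lm:unrooted}, or as an ear. At most one of its walls is not free.

The total gain is at least $h$. The graph $D-(W_1\cup W_2)$ is connected, so there are at most $h$ walls. By Lemma~\ref{lm:glue},
\begin{equation}
\label{eq:bridge}
|S_1|+|S_2|\le t-h,\qquad |W_1|+|W_2|\le h,\qquad \text{imbalance}\le3 .
\end{equation}

Suppose next that $D$ has no bridge. A triangle $X$ with a side on $\partial\EE$ is then a passage. Label its diagonals properly with gain $0$. Apply Lemma~\ref{lm:unrooted} to $D-X$, which is connected and has rank $h-1\ge1$, alternating the colors of the free walls. Again $D-(W_1\cup W_2)$ is connected, and
\begin{equation}
\label{eq:nobridge}
|S_1|+|S_2|\le t-h+1,\qquad |W_1|+|W_2|\le h-1,\qquad \text{imbalance}\le2 .
\end{equation}

For each $j$ with $|W_j|>w$, choose $|W_j|-w$ of the $j$-walls and add one endpoint of each to $S_j$. By Lemma~\ref{lm:network}, both sets are now networks with at most $w$ phantom walls. The number of added vertices is at most
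\[
\max\bigl\{0,\;|W_1|+|W_2|-2w,\;|W_1|-w,\;|W_2|-w\bigr\}.
\]
Put $x=h-2w$ and $x^+=\max\{x,0\}$. Under \eqref{eq:bridge} this number is at most $\max\{0,x,\half{x+3}\}\le x^++1$. Under \eqref{eq:nobridge} it is at most $\max\{0,x-1,\half{x+1}\}\le x^+$. In both cases the two networks together have at most
\[
t-h+1+x^+=n-1+\max\{2h-2w,\,h\}=M-1
\]
agents, so the smaller has at most $\half{M-1}$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

We have treated the phantom walls of \cite{OGB} as a resource which can be exchanged for agents. For $h\ge2$ and $n\ge6h$, a network which encloses every hole separately needs exactly $\half{n+2h-2}$ agents in the worst case. For $n\ge11h-6$, allowing $w$ phantom walls changes this number to $\half{n-2+\max\{2h-2w,\,h\}}$ or one more.

Three questions remain open. The first is to close the gap of one agent when $w>0$ and $M$ is odd. The second is to find the answer when holes are denser than our examples allow. Some restriction on $n$ is necessary: by the Four Color Theorem, $\lfloor 3n/4\rfloor$ vertices meet every diagonal, which is fewer than $\half{n+2h-2}$ when $h$ is large and close to $n/3$. The third is whether a distributed algorithm which never assembles a map can attain the same trade-off.

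\end{document}
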